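# How many latent dimensions does a unique encoder need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The best encoder for a given decoder returns the code of the nearest reconstruction, and it exists only where that code is unique. We ask how many latent dimensions are needed to reconstruct a dataset with error $\varepsilon$ while keeping the code unique under every perturbation smaller than $\theta\varepsilon$. The answer changes abruptly at $\theta=1$. For fixed $\theta<1$, any $N$ points in any Euclidean space admit a Lipschitz decoder with $O(\log^2N)$ latent dimensions. For fixed $\theta>1$, some sets of $N$ points need $\Omega(N)$. The construction also covers infinite sets: for fixed $\theta<1$, a compact set of doubling dimension $d$, padded with one zero coordinate, needs only $O(d^2)$ latent dimensions at every accuracy. Our decoders span sets with corners, and in general this cannot be avoided. For fixed $\theta,\delta>0$, there is a dataset on a $\delta$-Lipschitz graph over $\mathbb R^d$ for which decoders spanning a $C^2$ manifold need $e^{\Omega(d)}$ latent dimensions. As many are needed for even one percent of this dataset to pass the pointwise normal reach test with error $\varepsilon$ and margin $\theta\varepsilon$.

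## 1 Optimal encoders and their price

An autoencoder represents an observation $x\in\mathbb R^D$ by a code $z\in\mathbb R^m$, from which a decoder $f$ produces a reconstruction. Once $f$ is fixed, the best possible encoder is
$$g(x)=\arg\min_z\|x-f(z)\|. \tag{1}$$
Hauschultz et al. (2022) point out that this need not define a function. Several codes may be equally good, and a learned encoder then picks one of them without warning. They propose to certify uniqueness by comparing the reconstruction error with the *pointwise normal reach* of the set $\mathcal M=f(\mathbb R^m)$. In their largest experiment almost no observation passes this test, and they suggest regularizing the decoder so that more do.

Their work examines a given decoder. It leaves open whether a dataset has *any* accurate, low-dimensional decoder for which (1) is well defined. A linear decoder always gives uniqueness, but may need as many dimensions as there are data points. Uniqueness on all of $\mathbb R^D$ offers nothing better, since by the Bunt–Motzkin theorem it forces $\mathcal M$ to be convex.

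**How much uniqueness should we ask for?** Uniqueness at the training points alone says little, as a curve can be threaded through any finite set. The code should remain unique when an observation is perturbed. We therefore ask for error at most $\varepsilon$ on the data, and a unique code at *every* point within distance $\theta\varepsilon$ of the data. This also makes the reconstruction a Lipschitz function of the observation near the data, with a constant that depends only on $\theta$ (Section 3.1).

**In this paper** we show that such decoders exist for all data when $\theta<1$, with a latent dimension that is quadratic in the metric entropy and independent of $D$ (Theorem 2.2). No smoothness or manifold structure is assumed. The restriction on $\theta$ is sharp: for $N$ points, the worst-case latent dimension jumps from at most order $\log^2N$ to order $N$ as $\theta$ passes one (Theorem 3.3). Finally, we show that reach cannot certify these decoders. On some nearly flat $d$-dimensional data, passing the reach test with a margin proportional to the error takes exponentially many latent dimensions, although $O(d^2)$ give uniqueness (Theorem 3.4).

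## 2 Uniqueness without reach

We first state the existence theorem. We then prove a lemma about ties between randomly shifted linear functions, and use it to build the decoder. Throughout, $C$ and $c$ denote positive universal constants, and $B_r(x)$ and $\bar B_r(x)$ are open and closed balls.

### 2.1 Defining robust uniqueness

**Definition 2.1.** A *decoder* with latent dimension $m\ge1$ is a locally Lipschitz map $f:\mathbb R^m\to\mathbb R^D$ whose image $\mathcal M$ is closed. It is an *$(\varepsilon,\theta)$-decoder* for $K\subset\mathbb R^D$ if

1. $\operatorname{dist}(y,\mathcal M)\le\varepsilon$ for every $y\in K$, and
2. problem (1) has exactly one solution whenever $\operatorname{dist}(x,K)<\theta\varepsilon$.

A set $K$ has *doubling dimension* at most $d$ if each ball in $K$ is covered by $2^d$ balls in $K$ of half the radius.

**Theorem 2.2.** Let $K\subset\mathbb R^D$ be nonempty and compact, let $\varepsilon>0$ and $0<\theta<1$, and put $\eta=(1-\theta)/8$.

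(a) If $K$ is covered by at most $e^n$ closed balls of radius $\eta\varepsilon$, where $n\ge1$, then $K$ has a Lipschitz $(\varepsilon,\theta)$-decoder with
$$m\le C\eta^{-6}n^2.$$

(b) If $K$ lies in a hyperplane and has doubling dimension at most $d$, where $d\ge1$, then $K$ has a Lipschitz $(\varepsilon,\theta)$-decoder with
$$m\le C\eta^{-6}\log^2(1/\eta)\,d^2.$$

The hyperplane assumption in (b) can always be met by appending a zero coordinate to the data.

The decoder will form convex combinations of prototypes, and add an offset that penalizes combinations of distant prototypes. Convexity makes the best combination unique. The difficulty is to make it sparse for all perturbed inputs at once. The prototypes that it uses are tied in a competition between affine functions, so we need to control ties on a whole ball of arbitrary dimension.

### 2.2 Random shifts leave few ties

**Lemma 2.3.** Let $S$ be a finite nonempty subset of the closed unit ball of a Euclidean space. Let $a_q$, $q\in S$, be real numbers, and let $E_q$ be independent exponential variables of mean one. Let $R>0$ and $t\ge1$. With probability at least $1-e^{-t}$, for every $y$ with $\|y\|\le R$, the function
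$$q\mapsto\langle y,q\rangle+a_q+E_q$$
has at most $C(R^2+t)$ maximizers.

*Proof.* Write $X_q(y)$ for this function, and set
$$w_q(y)=e^{2X_q(y)},\qquad \Lambda(y)=\frac{\big(\sum_qw_q(y)\big)^2}{\sum_qw_q(y)^2}.$$
Since $\Lambda\ge\sum_qw_q/\max_qw_q$, the number of maximizers is at most $\Lambda(y)$.

We first show that, for each fixed $y$ and each $M\ge1$,
$$\mathbb P\big(\Lambda(y)>50M\big)\le3e^{-M/8}. \tag{2}$$
As $\Lambda\le|S|$, we may assume $|S|>M$. The function
$$\phi(u)=\sum_q\mathbb P(X_q\ge u)=\sum_q\min\{1,e^{\langle y,q\rangle+a_q-u}\}$$
is continuous, and $\phi(u-v)\le e^v\phi(u)$ for $v\ge0$. Choose $u$ with $\phi(u)=M$, and let
$$H=\#\{q:X_q\ge u\},\qquad J=\sum_q\min\{1,e^{2(X_q-u)}\}.$$
Both are sums of independent variables in $[0,1]$. We have $\mathbb EH=M$ and
$$\mathbb EJ=\int_0^\infty2e^{-2v}\phi(u-v)\,dv\le2M.$$
By Chernoff's bounds, $M/2\le H\le2M$ and $J\le4M$ outside an event of probability $3e^{-M/8}$.

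Multiply all $w_q$ by $e^{-2u}$, which does not change $\Lambda$. Then $\sum w_q^2\ge H$, and Cauchy–Schwarz on the terms with $X_q\ge u$ gives $\sum w_q\le(H\sum w_q^2)^{1/2}+J$. Outside the exceptional event,
$$\sqrt\Lambda\le\sqrt{2M}+\frac{4M}{\sqrt{M/2}}=\sqrt{50M}.$$
This proves (2).

Next we show that a large value of $\Lambda$ survives Gaussian noise. Fix the $E_q$ and $y$, and let $G$ be a standard Gaussian vector. If $q^*$ is the mean of $S$ with weights $w_q(y)$, Jensen's inequality gives
$$\sum_qw_q(y+G)\ge e^{2\langle G,q^*\rangle}\sum_qw_q(y).$$
The exponential factor is at least one with probability at least $1/2$. Also $\mathbb E\sum_qw_q(y+G)^2\le e^8\sum_qw_q(y)^2$. By Markov's inequality,
$$\mathbb P_G\Big(\Lambda(y+G)\ge\frac{\Lambda(y)}{4e^8}\Big)\ge\frac14. \tag{3}$$

Let $A=\{v:\Lambda(v)>50M\}$. Applying Cauchy–Schwarz to the density of $y+G$ relative to $G$ gives
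$$\mathbb P_G(y+G\in A)^2\le e^{\|y\|^2}\,\mathbb P_G(G\in A).$$
If some $y$ with $\|y\|\le R$ has $\Lambda(y)>200e^8M$, then (3) implies $\mathbb P_G(G\in A)\ge e^{-R^2}/16$. By (2), the expectation of $\mathbb P_G(G\in A)$ over the $E_q$ is at most $3e^{-M/8}$. Such a $y$ therefore exists with probability at most $48e^{R^2-M/8}$. Take $M=8(R^2+t+4)$. ∎

### 2.3 Building the decoder

*Proof of Theorem 2.2.* Rescale so that $\varepsilon=1$, and note that $\eta<1/8$.

**Step 1: prototypes and a vertical direction.** In case (a), let $Q$ be the set of centers of the cover. In case (b), let $Q$ be a maximal $\eta$-separated subset of $K$. Either way $Q$ is finite, and every point of $K$ is within $\eta$ of it. Put
$$N_0=\max_{u\in Q}|Q\cap\bar B_{40/\eta}(u)|,\qquad t=2+\log N_0.$$
Then $t\le3n$ in case (a). In case (b), repeated use of the doubling property gives $t\le Cd\log(1/\eta)$. It suffices to obtain $m\le Ct^2/\eta^6$.

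For a unit vector $\mathbf e$, write $h(x)=\langle x,\mathbf e\rangle$ and $\bar x=x-h(x)\mathbf e$. We choose $\mathbf e$ so that
$$|h(q)-h(q')|\le\eta\|\bar q-\bar q'\|\qquad(q,q'\in Q). \tag{4}$$
In case (b), take the normal of the hyperplane. In case (a), we may assume $D>16n/\eta^2$, since otherwise the identity decoder proves the theorem. A uniformly random $\mathbf e$ satisfies $|\langle\mathbf e,v\rangle|\le\eta\|v\|/2$, for fixed $v$, with probability at least $1-2e^{-D\eta^2/8}$. A union bound over the pairs in $Q$ gives an $\mathbf e$ satisfying (4).

**Step 2: weights with few ties.** Given weights $c_q$ and a point $y\perp\mathbf e$, define
$$P_y(q)=h(q)+c_q+\tfrac18\|\bar q-y\|^2.$$
We claim that there are weights $c_q\in[0,\eta]$ and a positive integer $s\le Ct^2/\eta^6$ with the following property.

> (∗) If $u\in Q$ and $\|y-\bar u\|\le9/\eta$, then $P_y$ has at most $s$ minimizers in $Q$, and their projections $\bar q$ are affinely independent.

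Take $c_q=\eta(1-E_q/t)$, with independent exponential variables $E_q$ of mean one. Let $S_u=Q\cap\bar B_{20/\eta}(u)$. Minimizing $P_y$ over $S_u$ is the same as maximizing
$$\Big\langle\frac{5t}{\eta^2}(y-\bar u),\ \frac\eta{20}(\bar q-\bar u)\Big\rangle+a_q+E_q,$$
where the $a_q$ are deterministic and do not depend on $y$. Apply Lemma 2.3 with $R=45t/\eta^3$. It gives $s\le Ct^2/\eta^6$ such that, with probability at least $1-e^{-t}$, every $y$ with $\|y-\bar u\|\le9/\eta$ has at most $s$ minimizers over $S_u$.

Call $u$ bad if this fails or if $E_u>t$. This event has probability at most $2e^{-t}$, and is independent of the family of bad events at distance more than $40/\eta$. Since $e\cdot2e^{-t}N_0\le1$, the symmetric Lovász local lemma (Alon and Spencer, 2016) shows that with positive probability no $u$ is bad. In that case all weights lie in $[0,\eta]$.

A minimizer $q$ over all of $Q$ then belongs to $S_u$. Indeed, with $r=\|\bar q-\bar u\|$, the inequality $P_y(q)\le P_y(u)$ and (4) give
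$$r^2-18r/\eta\le8\eta(1+r)\le1+r.$$
Hence $r\le19/\eta$, and $\|q-u\|\le20/\eta$ by (4).

Finally, for each subset of $Q$ with affinely dependent projections, fix coefficients $\lambda_q$, not all zero, with $\sum\lambda_q=0$ and $\sum\lambda_q\bar q=0$. If any $P_y$ is constant on this subset, then
$$\sum_q\lambda_q\big(h(q)+c_q+\tfrac18\|\bar q\|^2\big)=0,$$
which has probability zero. There are finitely many subsets, so weights satisfying (∗) exist. We fix them.

**Step 3: decoding convex combinations.** For a probability vector $\mu$ on $Q$, define
$$b(\mu)=\sum_q\mu_q\bar q,\qquad V(\mu)=\sum_q\mu_q\|\bar q\|^2-\|b(\mu)\|^2,$$
$$F(\mu)=b(\mu)+\Big(1-2\eta+\sum_q\mu_q(h(q)+c_q)+\tfrac18V(\mu)\Big)\mathbf e.$$
The point mass at $q$ is mapped to $q+(1-2\eta+c_q)\mathbf e$. Every point of $K$ is therefore within distance $1$ of the image of a point mass.

Fix $x$ with $\operatorname{dist}(x,K)<\theta$, and $u\in Q$ with $\|x-u\|\le\theta+\eta=1-7\eta$. Put $a(\mu)=h(F(\mu))-h(x)$ and
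$$\ell(\mu)=\|x-F(\mu)\|^2=\|\bar x-b(\mu)\|^2+a(\mu)^2.$$
The point mass at $u$ shows that $\min\ell\le4$.

If $\|\bar x-b(\mu)\|\le2$, then $\|b(\mu)-\bar u\|\le3$ and $\sum_q\mu_q\|\bar q-\bar u\|\le3+\sqrt{V}$. For all such $\mu$, (4) gives
$$a(\mu)\ge1-2\eta-(1-7\eta)-\eta(3+\sqrt V)+\tfrac18V\ge2\eta-2\eta^2\ge\eta. \tag{5}$$

**Step 4: the best combination is unique and sparse.** Let $\mu,\mu'$ be minimizers of $\ell$, with values $b,a$ and $b',a'$. Then $\Delta=\|b-b'\|\le4$ and $\eta\le a,a'\le2$. At the midpoint of $\mu$ and $\mu'$, the function $V$ exceeds the average of its two values by $\Delta^2/4$. Hence
$$\begin{aligned}
\ell\Big(\frac{\mu+\mu'}2\Big)&=\min\ell-\frac{\Delta^2}4-\frac{(a-a')^2}4+\frac{(a+a')\Delta^2}{32}+\frac{\Delta^4}{1024}\\
&\le\min\ell-\frac{7\Delta^2}{64}-\frac{(a-a')^2}4.
\end{aligned}$$
All minimizers thus share the same $b$ and $a$, and so the same point
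$$y=b+\frac4a(\bar x-b).$$
By (5), $\|y-\bar u\|\le3+8/\eta\le9/\eta$. Differentiating at a minimizer gives
$$\frac{\partial\ell}{\partial\mu_q}=2a\Big(P_y(q)-\tfrac18\|y\|^2\Big).$$
A minimizer over the simplex is supported on the coordinates with the smallest partial derivative. Since $a>0$, these are the minimizers of $P_y$. By (∗) there are at most $s$ of them, and $b$ has only one representation as a convex combination of their projections. So $\ell$ has a unique minimizer, and it has at most $s$ nonzero entries.

**Step 5: latent coordinates.** Choose distinct reals $r_q$, put $\gamma_q=(r_q,r_q^2,\dots,r_q^{2s})$, and let $Z\subset\mathbb R^{2s}$ be the convex hull of the $\gamma_q$. Triangulate $Z$ without adding vertices. Barycentric coordinates give a Lipschitz map $z\mapsto\mu(z)$ with $\sum_q\mu_q(z)\gamma_q=z$. In particular this map is injective.

Its image contains every $\mu$ whose support $S$ has at most $s$ elements. To see this, suppose a probability vector $\mu'$ satisfies $\sum\mu'_q\gamma_q=\sum\mu_q\gamma_q$. Integrating the polynomial $\prod_{q\in S}(r-r_q)^2$ shows that $\mu'$ is supported in $S$. The Vandermonde determinant then gives $\mu'=\mu$.

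Define
$$f(z)=F\big(\mu(\operatorname{proj}_Zz)\big)+\operatorname{dist}(z,Z)\,\mathbf e,\qquad z\in\mathbb R^{2s}.$$
This map is Lipschitz and proper, so its image is closed. By Step 3 its error on $K$ is at most $1$. By Step 4, exactly one $z\in Z$ attains $\|x-f(z)\|^2=\min\ell$.

For $z\notin Z$, put $\mu=\mu(\operatorname{proj}_Zz)$. If $\|\bar x-b(\mu)\|>2$, then $\|x-f(z)\|^2>4\ge\min\ell$. Otherwise (5) shows that the extra height strictly increases the distance to $x$. Thus (1) has a unique solution, and $m=2s$. ∎

## 3 What does reach cost?

The decoder above stays away from the perturbed data, and its image has corners. We now show that both features are needed in general. The lower bounds use only uniqueness of the nearest point in $\mathcal M$, which is weaker than uniqueness of the code.

### 3.1 Regular points

Let $\operatorname{Unp}(\mathcal M)$ be the set of points with a unique nearest point in $\mathcal M$. For a $C^1$ submanifold, the pointwise normal reach of Hauschultz et al. (2022) is
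$$r_N(p)=\inf_{q\in\mathcal M\setminus\{p\}}\frac{\|q-p\|^2}{2\operatorname{dist}(q-p,T_p\mathcal M)}.$$
For a general decoder with latent dimension $m$, we call $p\in\mathcal M$ *regular* if there are $r>0$ and a linear subspace $T$ with $\dim T\le m$ such that
$$\operatorname{dist}(q-p,T)\le\frac{\|q-p\|^2}{2r}\qquad(q\in\mathcal M). \tag{6}$$
On a manifold of dimension at most $m$, every point with $r_N(p)>0$ is regular. If the manifold is $C^2$, all its points are regular.

We use parts (4), (6) and (12) of Theorem 4.8 in Federer (1959).

**Lemma 3.1 (Federer, 1959).** Let $\mathcal M$ be closed and nonempty, and let $p\in\mathcal M$.

1. The map $\operatorname{proj}_{\mathcal M}$ is continuous on $\operatorname{Unp}(\mathcal M)$.
2. If $\lambda^*=\sup\{\lambda:\operatorname{proj}_{\mathcal M}(p+\lambda v)=p\}$ is positive and finite, then $p+\lambda^*v$ is not interior to $\operatorname{Unp}(\mathcal M)$.
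3. Suppose $B_{r'}(p)\subset\operatorname{Unp}(\mathcal M)$ and $0<r<r'$. Then the tangent cone at $p$ is convex, and each of its vectors $u$ satisfies $\operatorname{dist}(p+\lambda u,\mathcal M)=o(\lambda)$ as $\lambda\downarrow0$. If $v$ is orthogonal to this cone and $\|v\|=r$, then $p+v$ projects to $p$.

**Lemma 3.2.** Let $\mathcal M$ be the image of a decoder. Suppose $B_\rho(y)\subset\operatorname{Unp}(\mathcal M)$, $p=\operatorname{proj}_{\mathcal M}(y)$ and $\|y-p\|\le\varepsilon$.

(i) For all $q\in\mathcal M$, we have $2(1+\rho/\varepsilon)\langle y-p,q-p\rangle\le\|q-p\|^2$.

(ii) If $p$ is regular with subspace $T$, then all of $B_\rho(y)\cap(y+T^\perp)$ projects to $p$.

(iii) If $\rho>\|y-p\|$, then $p$ is regular.

*Proof.* Note that $p$ is a nearest point to $x$ exactly when $2\langle x-p,q-p\rangle\le\|q-p\|^2$ for all $q\in\mathcal M$.

(i) This is trivial if $y=p$. Otherwise, Lemma 3.1(2) shows that $p+\lambda(y-p)$ projects to $p$ for $1\le\lambda<1+\rho/\varepsilon$. Pass to the limit.

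(ii) The points of the slice that project to $p$ form a relatively closed set containing $y$. Let $x$ be such a point. By (i), applied in a small ball around $x$, there is $\alpha<1$ with $2\langle x-p,q-p\rangle\le\alpha\|q-p\|^2$ for all $q\in\mathcal M$. For $u\in T^\perp$, (6) gives
$$2\langle x+u-p,q-p\rangle\le(\alpha+\|u\|/r)\|q-p\|^2.$$
The set is therefore also relatively open, and the slice is connected.

(iii) Some ball around $p$ lies in $\operatorname{Unp}(\mathcal M)$. Let $T$ be the span of the tangent cone at $p$. Lemma 3.1(3), applied to all $v\in T^\perp$ of length $r$, gives (6).

It remains to bound $\dim T$. The cone is convex, so it contains a closed ball of $T$ of positive radius. On this ball the continuous maps
$$u\mapsto\lambda^{-1}P_T\big(\operatorname{proj}_{\mathcal M}(p+\lambda u)-p\big)$$
converge to the identity as $\lambda\downarrow0$. The convergence is uniform, because the functions $u\mapsto\lambda^{-1}\operatorname{dist}(p+\lambda u,\mathcal M)$ are $1$-Lipschitz. By Brouwer's theorem, the image contains a ball of $T$ for small $\lambda$. So $P_T\mathcal M$ has interior points in $T$. It is a locally Lipschitz image of $\mathbb R^m$, and hence $\dim T\le m$. ∎

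If two pairs $(y,p)$ and $(y',p')$ satisfy the inequality in (i), adding the two inequalities with $q=p'$ and $q=p$ gives
$$\|p-p'\|\le(1+\varepsilon/\rho)\|y-y'\|. \tag{7}$$
In particular, for any $(\varepsilon,\theta)$-decoder, the reconstruction $f\circ g$ is $(2+2/\theta)$-Lipschitz on the set of points within $\theta\varepsilon/2$ of the data.

### 3.2 Can the perturbation exceed the error?

Let $m(N,\theta)$ be the least integer such that every set of at most $N$ points, in any Euclidean space and for any $\varepsilon>0$, has an $(\varepsilon,\theta)$-decoder with at most that many latent dimensions.

**Theorem 3.3.** Let $N\ge3$. For $0<\theta<1$,
$$\frac{c\log N}{\log(2/\theta)}\le m(N,\theta)\le\frac{C\log^2N}{(1-\theta)^6}.$$
For $\theta>1$,
$$c\Big(\frac{\theta-1}{\theta+1}\Big)^2N\le m(N,\theta)\le N-1.$$

*Proof.* The first upper bound is Theorem 2.2(a), and the second is attained by the affine span. For the lower bounds take $\varepsilon=1$.

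Let $\theta<1$, and let $K$ be a $(\theta/2)$-net of $\bar B_4(0)\subset\mathbb R^j$ with at most $(1+16/\theta)^j$ points. The projection onto $\mathcal M$ is continuous on this ball and moves points by less than $2$. By Brouwer's theorem $\mathcal M$ has interior points, so $m\ge j$. Take the largest $j$ that $N$ allows, and recall that $m\ge1$.

Let $\theta>1$, put $t=(1+\theta)/2$ and $j=\lfloor(N-1)/2\rfloor$, and take
$$K=\{0,\pm te_1,\dots,\pm te_j\}.$$
By Lemma 3.2(iii), $p=\operatorname{proj}_{\mathcal M}(0)$ is regular with some subspace $T$. Some $i$ has $\|P_Te_i\|^2\le m/j$. Choose the sign in $u=\pm tP_{T^\perp}e_i$ so that $\langle u,p\rangle\le0$. Since $\|u\|<\theta$, Lemma 3.2(ii) gives $\operatorname{dist}(u,\mathcal M)=\|u-p\|\ge\|u\|$. With the same sign,
$$1\ge\operatorname{dist}(\pm te_i,\mathcal M)\ge\|u\|-t\|P_Te_i\|\ge t\big(1-2\sqrt{m/j}\big).$$
Hence $\sqrt{m/j}\ge(\theta-1)/(2\theta+2)$. ∎

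### 3.3 Nearly flat data can be out of reach

The last example does not resemble a manifold, and it needs large perturbations. The next one lies on a graph of arbitrarily small slope. This graph has an exact autoencoder with $d$ latent dimensions, whose encoder is linear and whose decoder is nearly an isometry.

**Theorem 3.4.** There is a universal $c_0\in(0,1]$ with the following property. Let $d\ge1$ be an integer, let $\varepsilon>0$ and $\delta,\theta\in(0,1]$, and put $k=\lceil2^{18}\delta^{-4}\theta^{-6}\rceil$. There is a set $Y$ of at most $e^{c_0d}$ points on the graph of a $\delta$-Lipschitz map $\mathbb R^d\to\mathbb R^{D-d}$, for some $D$, such that the following holds.

Take any decoder with latent dimension $m$, into $\mathbb R^D$ or a larger space. Call $y\in Y$ *good* if it has a nearest point $p\in\mathcal M$ with $\|y-p\|\le\varepsilon$, and at least one of these conditions holds:

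(a) $B_\rho(y)\subset\operatorname{Unp}(\mathcal M)$ for some $\rho>\varepsilon$;

(b) $B_{\theta\varepsilon}(y)\subset\operatorname{Unp}(\mathcal M)$ and $p$ is regular;

(c) $\mathcal M$ is a $C^1$ submanifold of dimension at most $m$, and $r_N(p)\ge\|y-p\|+\theta\varepsilon$.

Then the fraction of good points is at most $8km\,e^{-c_0d/k}$.

*Proof.* Put $L=2/\theta$. We first show that each good point $y$ has a subspace $T$, of dimension at most $m$, such that every good point $y'$ with nearest point $p'$ satisfies
$$\|p'-p\|\le L\|y'-y\|,\qquad\operatorname{dist}(p'-p,T)\le\frac{L^2\|y'-y\|^2}{\theta\varepsilon}. \tag{8}$$

By Lemma 3.2(iii), condition (a) implies (b). Under (b), Lemma 3.2(i) holds with $\rho=\theta\varepsilon$. The same inequality holds under (c), because $y-p$ is normal and $r_N(p)\ge(1+\theta)\|y-p\|$. So (7) gives the first bound in (8).

Under (c), the second bound follows from $r_N(p)\ge\theta\varepsilon$. Under (b), Lemma 3.2(ii) gives $2\langle y+u-p,p'-p\rangle\le\|p'-p\|^2$ for all $u\in T^\perp$ with $\|u\|<\theta\varepsilon$. Taking the supremum over $u$, and then using $\|y'-p'\|\le\|y'-p\|$, we get
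$$2\theta\varepsilon\operatorname{dist}(p'-p,T)\le\|y-p'\|^2-\|y-p\|^2\le2\langle y'-y,p'-p\rangle.$$
This proves (8).

Now we build the data. Each observation consists of $k$ small parts, each chosen from $n=\lfloor e^{c_0d/k}\rfloor$ alternatives. For $\omega\in\{1,\dots,n\}^k$, let $\xi_\omega=\sum_{j=1}^ke_{j,\omega_j}$, where the $e_{j,i}$ form an orthonormal basis of $\mathbb R^{kn}$. For small enough $c_0$, the lemma of Johnson and Lindenstrauss (1984) gives a linear map $W$ into $\mathbb R^d$ with
$$\|\xi_\omega-\xi_{\omega'}\|\le\|W\xi_\omega-W\xi_{\omega'}\|\le2\|\xi_\omega-\xi_{\omega'}\|.$$
Let $Y$ consist of the points
$$y_\omega=t\,(W\xi_\omega,\delta\xi_\omega),\qquad t=\frac{\delta\theta^3\varepsilon}{128}.$$
By Kirszbraun's extension theorem, $Y$ lies on the graph of a $\delta$-Lipschitz map defined on all of $\mathbb R^d$.

Suppose a fraction $\beta>0$ of the indices are good, and write $p_\omega$ for their nearest points. Fix $j$, and partition the good indices into classes that agree outside coordinate $j$. Consider a class of size $s$, and fix a member $\omega_0$ with its subspace $T$. Within the class, $\|y_\omega-y_{\omega_0}\|\le4t$, and the vectors $v_{j,\omega}=(0,e_{j,\omega_j})$ are orthonormal. Write
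$$\langle y_\omega-p_\omega,v_{j,\omega}\rangle=\langle y_{\omega_0}-p_{\omega_0},v_{j,\omega}\rangle+\langle y_\omega-y_{\omega_0},v_{j,\omega}\rangle-\langle p_\omega-p_{\omega_0},v_{j,\omega}\rangle$$
and average over the class. The first inner product on the right averages to at least $-\varepsilon/\sqrt s$, and the second to $\delta t(1-1/s)$. Since $\sum_\omega\|P_Tv_{j,\omega}\|^2\le m$, (8) bounds the average of the third by
$$4Lt\sqrt{m/s}+\frac{16L^2t^2}{\theta\varepsilon}=4Lt\sqrt{m/s}+\frac{\delta t}2.$$
The class average of the left side is therefore at least
$$\frac{\delta t}2-\frac{\varepsilon+5Lt\sqrt m}{\sqrt s}.$$

There are at most $n^{k-1}$ classes, so the mean of $1/s$ over all good indices is at most $1/(\beta n)$. Also $\|\sum_jv_{j,\omega}\|=\sqrt k$. Averaging over the good indices and over $j$ gives
$$\frac\varepsilon{\sqrt k}\ge\frac{\delta t}2-\frac{\varepsilon+5Lt\sqrt m}{\sqrt{\beta n}}.$$
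Our choice of $k$ makes the left side at most $\delta t/4$. Hence
$$\sqrt{\beta n}\le\frac{4\varepsilon}{\delta t}+\frac{20L\sqrt m}\delta\le2\sqrt{km}.$$
The claim follows since $n\ge\frac12e^{c_0d/k}$. ∎

Fix $\delta$ and $\theta<1$, and let $d$ grow. By Theorem 2.2(a), the set $Y$ has an $(\varepsilon,\theta)$-decoder with $O(d^2)$ latent dimensions. By condition (b), one that spans a $C^2$ manifold needs $e^{\Omega(d)}$. By condition (c), so does any decoder for which one percent of $Y$ passes the reach test with error at most $\varepsilon$ and margin $\theta\varepsilon$. Some margin is needed for such a statement, since a smooth curve through a finite set passes the test with zero error.

## 4 Related work

Hauschultz et al. (2022) raise the question of whether an optimal encoder exists, and address it through the reach of Federer (1959). Existence results based on reach require geometric assumptions on the data. Fefferman et al. (2020) fit a manifold of positive reach to sets whose local flatness is below a dimension-dependent threshold. Fefferman et al. (2019) fit one to noisy samples of a manifold that already has positive reach. Theorem 2.2(a) assumes only a covering bound. Kvalheim and Sontag (2023) study topological limits on autoencoding, which play no role for the graph in Theorem 3.4.

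The closest general existence theorem that we know is due to Cohen et al. (2020). A compact subset of Hilbert space covered by $2^n$ balls of radius $\varepsilon$ has a $2$-Lipschitz encoder and decoder with $26n$ latent dimensions and error $3\varepsilon$. Their encoder need not solve (1), and nearest reconstructions need not be unique. Theorem 2.2 obtains both properties with $O(n^2)$ dimensions and error $O(\varepsilon)$. We also borrow their combination of the Johnson–Lindenstrauss lemma and Kirszbraun's theorem to place our hard dataset on a graph.

Several ingredients of the construction are known. Convex codes with a locality penalty appear in Yu et al. (2009), and Tasissa et al. (2023) relate their supports to Delaunay simplices. The functions $P_y$ define a power diagram, and Cheng et al. (2005) choose weights to remove unwanted Delaunay simplices near a smooth manifold. Exponential shifts are used to limit near-ties by Miller et al. (2013). The Gaussian change of measure in Lemma 2.3 follows the idea of PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). Step 5 uses the neighborliness of cyclic polytopes, as in Donoho and Tanner (2005).

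The averaging in Theorem 3.4 is inspired by obstructions to smoothing in Hilbert space, in particular the Lipschitz map of Tsar'kov (2005) that cannot be uniformly approximated by maps with uniformly continuous derivative. Here the approximating set need not be a graph, and its dimension may far exceed that of the data.

## 5 Discussion

An optimal encoder can be made to exist near any compact dataset, at a latent dimension quadratic in its metric entropy, provided the perturbations are a fixed fraction $\theta<1$ of the allowed error. In the worst case, larger perturbations make the cost exponential in the entropy.

The proofs explain why reach misses the inexpensive solutions. At a regular point, Lemma 3.2(ii) forces the reconstruction to ignore every perturbation in a fixed subspace of codimension at most $m$, across the whole ball of uniqueness. At a corner, any of a large number of prototypes can enter the reconstruction, although few enter together. A failed reach test therefore need not indicate that the codes are ambiguous, and enforcing the test can be far more costly than enforcing uniqueness.

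The results have several limits. We do not close the gap between $\log N$ and $\log^2N$, and we do not treat $\theta=1$. The constants are large, and the decoder stores a full net of the data. We bound the Lipschitz constant of the reconstruction, but not the conditioning of the latent coordinates. The lower bounds concern constructed data in high ambient dimension, so they do not establish why the reach test fails on any particular image dataset.
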